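# The query complexity of exact effect propagation in structural causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based attribution distributes a causal effect over the edges of a directed acyclic graph (DAG) so that inflow equals outflow at every intermediate node. The known axiomatic attributions for arbitrary structural equations, such as the recursive Shapley value (RSV) and Shapley Flow, need exponentially many counterfactuals to be computed exactly. We determine how many are necessary when the equations are black boxes. We consider all rules that obey flow conservation and *marginality*: the flow on an edge depends only on that edge's counterfactual contrasts. For DAGs with $n$ variables and fixed depth $d$, the worst-case number is $n^{\lceil\log_2 d\rceil}$ up to polylogarithmic factors. For unrestricted depth it is $n^{\Theta(\log n)}$.

The upper bound is attained by an explicit linear rule, the *bisection flow*, which recovers path coefficients in linear models. It depends on an ordering of the variables, as any rule this cheap must. An order-free version has polynomial cost on graphs of bounded width. The lower bound covers adaptive and randomized exact algorithms, even when only the outcome equation is non-linear or unknown. Finally, a linear rule in our class that only switches edges on and off, as RSV does, needs exponentially many counterfactuals even with three variables per layer.

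**Keywords:** Structural causal model, effect decomposition, flow conservation, path-specific counterfactual, query complexity

## 1. Introduction

When the source variables of a causal system change, how much of the resulting effect does each edge carry? For linear equations, the method of path coefficients (Wright, 1934) gives an answer that is conserved at every node and takes linear time to compute. For non-linear equations, Shapley Flow (Wang et al., 2021) and RSV (Singal and Michailidis, 2024) keep conservation but lose tractability. Singal and Michailidis report a worst-case run-time of $\mathcal O(2^{n^2})$ for RSV. The first open direction they list is tractable exact computation beyond linear models, and the last is the study of other axioms.

To see the difficulty, take 15 layers of 10 variables, with each layer feeding the next and the last feeding the outcome. The graph has about 1,400 edges and $10^{15}$ paths. Switching off one edge at a time is cheap, but interactions prevent the resulting numbers from being conserved. Switching on one path at a time is conservative, but uses $10^{15}$ counterfactuals. Is such a cost inherent in conservation, or does it come from the particular rules proposed so far?

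We settle this question for black-box models and rules obeying marginality. In the example, 320,000 counterfactuals suffice. Our contributions are as follows.

First, we construct the bisection flow (Theorem 4). It obeys conservation, marginality, nullity and linearity. On any DAG with $n$ variables and depth $d$, it is computed exactly from at most $2d\,n^{\lceil\log_2 d\rceil}$ counterfactuals, each of which is cheap to evaluate for a given noise value. The cost is polynomial whenever the depth or the width is bounded.

Second, we prove that the exponent $\lceil\log_2 d\rceil$ is optimal at every fixed depth (Theorem 7 and Corollary 8). The bound applies to every conservative rule that obeys marginality, without linearity or symmetry. In particular, no such rule has an exact polynomial-time black-box algorithm on all DAGs.

Third, we show that the choice of counterfactuals matters (Theorem 10). With three variables per layer, the bisection flow uses $\mathcal O(d^{2.6})$ path-specific counterfactuals. A linear rule obeying conservation and nullity that uses only the edge counterfactuals underlying RSV needs $2^{\Omega(d)}$.

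**Outline.** We formulate the problem in §2 and review earlier work in §3. The bisection flow is developed in §4 and the lower bounds in §5. We conclude in §6. The main proofs are in the appendices.

## 2. Problem formulation

We describe the model and its counterfactuals (§2.1), and then the axioms and the cost measure (§2.2).

### 2.1 Causal graph setting

We use the setting of Singal and Michailidis (2024). The DAG has variables $1,\dots,n$ and a single sink $n+1$, the outcome. Each source $j$ changes from a background value $x_j^{(1)}$ to a foreground value $x_j^{(2)}$. Every other node obeys an equation $x_j=f_j(\boldsymbol x_{\mathsf P_j},u_j)$, where $\mathsf P_j$ is its parent set and $\boldsymbol u$ is exogenous noise. An extra node $0$ points to all sources. We write $\mathsf E$ for the resulting edge set and $\mathcal P$ for the set of directed paths from $0$ to $n+1$.

For $T\subseteq\mathcal P$, the *path-specific counterfactual* lets the change travel along the paths in $T$ only (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). For a node $j$ and a path $W$ from $j$ to the outcome, define

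$$
x_j(T,W)=\begin{cases}
x_j^{(2)} & \text{if } j\text{ is a source and }(0,j)W\in T,\\
x_j^{(1)} & \text{if } j\text{ is a source and }(0,j)W\notin T,\\
f_j\big((x_i(T,(i,j)W))_{i\in\mathsf P_j},\,u_j\big)&\text{otherwise.}
\end{cases}\tag{1}
$$

Let $y_{\boldsymbol u}(T)$ be this value at the outcome, where $W$ is empty. Let $y(T):=\mathbb E[y_{\boldsymbol u}(T)]$, which we assume finite. The total effect is $\delta:=y(\mathcal P)-y(\emptyset)$.

For $E\subseteq\mathsf E$, let $\mathcal P(E)$ be the set of paths that use only edges of $E$. We call $y(\mathcal P(E))$ an *edge counterfactual*. These are exactly the quantities from which RSV is built.

### 2.2 The exact propagation problem

A *rule* assigns a flow $[\pi_e]_{e\in\mathsf E}$ to every model on a given graph. Write $T\sim_eT'$ if every path in the symmetric difference $T\triangle T'$ contains the edge $e$. This is an equivalence relation. When $T\sim_e T'$, we call $y(T')-y(T)$ an *$e$-contrast*.

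**Definition 1 (Axioms).**

1. *Conservation:* inflow equals outflow at nodes $1,\dots,n$. The outflow of node $0$ and the inflow of node $n+1$ equal $\delta$.
2. *Marginality:* two models in which all corresponding $e$-contrasts agree have the same flow on $e$.
3. *Nullity:* if all $e$-contrasts vanish ($e$ is *null*), then $\pi_e=0$.
4. *Linearity:* each $\pi_e$ is a fixed linear combination of the values $y(T)$.

Marginality adapts the axiom of Young (1985) to edges. Linearity and nullity together imply it: if $y$ and $y'$ have the same $e$-contrasts, then $e$ is null in $y-y'$.

An algorithm knows the graph and may evaluate the structural equations at points of its choice. The cost will depend on the following quantities.

**Definition 2 (Depth, widths and search cost).** The *level* $\lambda(j)$ is the number of edges on a longest path from $0$ to $j$. The *depth* is $d:=\lambda(n+1)$. For $P\in\mathcal P$, let $P[\ell]$ be the last node of $P$ whose level is at most $\ell$. Let $V_\ell:=\{P[\ell]:P\in\mathcal P\}$. The *widths* are $w_\ell:=|V_\ell|\le n$, for $1\le\ell\le d-1$.

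For any vector $\boldsymbol w\in[1,\infty)^{d-1}$, define

$$
\kappa_{\boldsymbol w}(a,a+1):=1,\qquad
\kappa_{\boldsymbol w}(a,b):=\min_{a<c<b}\;w_c\max\{\kappa_{\boldsymbol w}(a,c),\kappa_{\boldsymbol w}(c,b)\}.\tag{2}
$$

The *search cost* is $\kappa(\boldsymbol w):=\kappa_{\boldsymbol w}(0,d)$.

If all entries of $\boldsymbol w$ equal $w$, induction shows that the midpoint is optimal in (2) and that $\kappa(\boldsymbol w)=w^{\lceil\log_2d\rceil}$.

**Remark 3 (Noise).** A linear rule commutes with expectation. Our algorithm can therefore be run on $y_{\boldsymbol u}$ to give exact individual-level flows, whose mean is the population-level flow. We do not count the cost of averaging over $\boldsymbol u$, which already arises for $\delta$ itself. The lower bounds use noise-free models.

## 3. Existing approaches and their limitations

### 3.1 Recursive Shapley value

RSV is conservative and linear. Its path-based formula (Singal and Michailidis, 2024, Theorem 8) writes the flow on $e$ as a combination of $e$-contrasts, so it obeys marginality. The authors give a linear-time algorithm for linear equations and a Monte-Carlo estimator in general. For equations with two-way interactions, they derive an exact expansion whose size quickly becomes prohibitive.

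### 3.2 Path-by-path decompositions

One can order the paths, activate them one at a time, and credit each increment to all edges of the path just activated. The increments are path-specific effects of the kind studied by Pearl (2001) and Daniel et al. (2015). Shapley Flow averages this construction over depth-first orders.

These rules obey Definition 1, but even a single order uses $|\mathcal P|+1$ counterfactuals. None of them cancels, because consecutive paths always differ in some edge. At fixed depth, $|\mathcal P|$ can be of order $n^{d-1}$.

### 3.3 Exact methods for other targets

Gradient-based attributions avoid enumerating paths (Dhamdhere et al., 2019; Michiels et al., 2026). They require differentiable equations and are not determined by the counterfactuals (1). Witter et al. (2026) compute do-Shapley values exactly, in time linear in a graph-dependent number of sets that can be exponential. Their attribution is to nodes and is not a flow.

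We know of no earlier rule obeying Definition 1 that can be computed exactly at subexponential cost on all DAGs. Nor do we know of an earlier superpolynomial lower bound covering all such rules.

## 4. The bisection flow approach

We give the intuition (§4.1), the definition and guarantees (§4.2), and an order-free version (§4.3).

### 4.1 Intuition

Consider three layers of $w$ variables. Group the $w^3$ paths by their middle node and activate the groups one at a time. This splits $\delta$ into $w$ increments, one for each middle node $v$.

The increment of $v$ must now be carried from $0$ to $v$, and from $v$ to the outcome. These two tasks can be solved separately. For the first, subdivide the group of $v$ by first-layer node. For the second, subdivide the same group by last-layer node. Both subdivisions telescope to the same increment, so flow is conserved at $v$.

We never subdivide by the first and last layers together, and so we use $\mathcal O(w^2)$ counterfactuals. Repeating this step halves the remaining depth each time. The recursion is modeled on Savitch's (1970) algorithm for reachability.

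### 4.2 Definition and guarantees

For each interval $[a,b]$ of levels with $b-a\ge2$, fix a *split level* strictly between $a$ and $b$. In Algorithm 1, $B$ is the set of paths already active. The set $S$ is disjoint from $B$, and all its paths satisfy $P[a]=i$ and $P[b]=j$. The call moves the amount $y(B\cup S)-y(B)$ from $i$ to $j$.

**Algorithm 1** $\texttt{Route}(a,b,i,j,B,S)$, with arguments passed by value

1. If $b=a+1$: add $y(B\cup S)-y(B)$ to $\pi_{ij}$ provided $(i,j)\in\mathsf E$, and return.
2. Let $c$ be the split level of $[a,b]$.
3. For each $v\in V_c$, in increasing order:
   - set $S_v:=\{P\in S:P[c]=v\}$;
   - call $\texttt{Route}(a,c,i,v,B,S_v)$ and $\texttt{Route}(c,b,v,j,B,S_v)$;
   - replace $B$ by $B\cup S_v$.

The *bisection flow* is the result of $\texttt{Route}(0,d,0,n+1,\emptyset,\mathcal P)$, started from $\pi=0$. The sets $B$ and $S$ are never listed. They are described by the pairs $(c,v)$ on the call stack. Let $H\le d-1$ be the largest number of such pairs. Splitting at midpoints gives $H=\lceil\log_2d\rceil$.

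**Theorem 4.** *For every DAG and arbitrary structural equations, the bisection flow has the following properties.*

*(a) It obeys conservation, marginality, nullity and linearity.*

*(b) If $y(T)\le y(T')$ whenever $T\subseteq T'$, then $0\le\pi_e\le\delta$ for every edge.*

*(c) If the equations are linear with additive noise, then $\pi_e=\sum_{P\ni e}a_P$. Here $a_P$ is the change at the source of $P$ times the product of the coefficients along $P$.*

*(d) With split levels attaining the minima in (2), it uses at most $2d\,\kappa(\boldsymbol w)$ counterfactuals. With midpoints, it uses at most $2d\,(\max_\ell w_\ell)^{\lceil\log_2d\rceil}$. Given $\boldsymbol u$, each counterfactual takes one evaluation of the outcome equation and at most $2H+1$ evaluations of each other equation.*

The proof is in Appendix A. By part (c), the bisection flow agrees with path coefficients, and hence with RSV, on linear models. By part (d), it takes $n^{\mathcal O(\log n)}$ arithmetic operations on the two-way interaction models of §3.1.

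### 4.3 Symmetry

The bisection flow depends on how the nodes are numbered. Some such dependence is necessary.

**Remark 5.** On a graph without mediators, conservation, marginality and invariance under relabeling force the Shapley value (Young, 1985). That value depends on all $2^n$ counterfactuals.

This obstacle disappears when the widths are bounded, as in a longitudinal model with a few variables per period and bounded lags. Define the *symmetric bisection flow* by splitting first at level $1$ and then at midpoints, and by averaging over all orders of $V_c$ in every call.

**Proposition 6.** *The symmetric bisection flow obeys Theorem 4(a)–(c) and is invariant under relabeling. It gives each source its Shapley value, as RSV does. If all widths are at most $w$, it uses at most $2d\,(w2^{w-1})^{\lceil\log_2d\rceil+1}=d^{\mathcal O(w)}$ counterfactuals, each computable as in Theorem 4(d).*

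**Example 1 (Interaction).** Let $X_2=X_1$ and $Y=X_1X_2$, with $X_1$ changing from $0$ to $1$. Level $2$ separates the direct path from the indirect one. The two orders give Pearl's two decompositions, $(0,1)$ and $(1,0)$. The symmetric bisection flow gives $1/2$ to each channel, in agreement with RSV.

## 5. Lower bounds for exact propagation

Let $\mathsf G(\boldsymbol w)$ be the graph with layers of sizes $w_1,\dots,w_{d-1}$ and all edges between consecutive layers. The first layer consists of the sources, and the last feeds the outcome. We treat general rules in §5.1 and rules based on edge counterfactuals in §5.2.

### 5.1 The bisection exponent is optimal

Call a model on $\mathsf G(\boldsymbol w)$ a *test model* if it is noise-free, its mediators are linear, and its outcome equation is smooth with values in $[-1,1]$. The algorithm may be told everything except the outcome equation.

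**Theorem 7.** *Let $n=\sum_\ell w_\ell\ge2$ and define*

$$
h:=\lceil d\log_2n\rceil,\qquad \rho:=12h^4,\qquad w'_\ell:=\max\{1,w_\ell/\rho\}.
$$

*Let $\pi$ be a conservative rule on $\mathsf G(\boldsymbol w)$. Suppose an algorithm evaluates the outcome equation at most $q$ times, and that one of the following holds on all test models.*

*(i) The rule obeys marginality. The algorithm is deterministic, possibly adaptive, and errs by less than $1/(2|\mathsf E|)$ on each edge.*

*(ii) The rule obeys nullity. The algorithm is deterministic, fixes its evaluation points in advance, and errs by less than $1/(2|\mathsf E|)$ on each edge.*

*(iii) The rule obeys marginality. The algorithm is randomized, possibly adaptive, and returns the exact flow with positive probability. Both are measurable.*

*Then $q\ge\frac14\kappa(\boldsymbol w')-2$.*

At fixed depth, $\kappa(\boldsymbol w')\ge\kappa(\boldsymbol w)/\rho^{d-1}$ and $\rho$ is polylogarithmic in $n$. The bisection flow is thus optimal up to polylogarithmic factors for every profile of layer sizes.

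The proof (Appendix B) has two steps. First, for every cut of the graph, the queried counterfactuals must link $\emptyset$ to $\mathcal P$ through contrasts of cut edges. Second, no small family can do this for all cuts at once.

The second step is a version of the path-versus-cut game of Karchmer and Wigderson (1990); see also Grigni and Sipser (1992). We analyze it with the thickness method of Raz and McKenzie (1999), in the form given by Göös et al. (2018). We charge the two sides of the game separately, as Chattopadhyay et al. (2018) do in another setting, and choose the thresholds so that nothing is lost in the exponent.

To state the worst case, let $Q(\mathsf G)$ be the least $q$ such that some rule obeying conservation and marginality can be computed exactly and deterministically, on all noise-free models on $\mathsf G$, with $q$ evaluations of the outcome equation. Let $Q(n,d)$ be the maximum of $Q(\mathsf G)$ over DAGs with at most $n$ non-outcome variables and depth at most $d$.

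**Corollary 8.** *For $2\le d\le n$ and $k:=\lceil\log_2d\rceil$,*

$$
\frac14\left(\frac{n}{24\,d\,\lceil d\log_2n\rceil^4}\right)^{k}-2\;\le\;Q(n,d)\;\le\;2d\,n^{k}.
$$

*Hence $Q(n,d)=n^{(1+o(1))k}$ whenever $d=n^{o(1)}$. For unrestricted depth, $Q(n,n+1)=n^{\Theta(\log n)}$.*

**Proof.** Theorem 4 gives the upper bound, at any depth. For the lower bound, apply Theorem 7(i) to $d-1$ layers of size $\lfloor n/(d-1)\rfloor\ge n/(2d)$. Taking $d=\lfloor n^{1/10}\rfloor$ gives $Q(n,n+1)\ge n^{(1/20-o(1))\log_2n}$. □

**Remark 9 (Role of marginality).** By part (ii), conservation and nullity alone imply the bound for any formula based on a fixed list of counterfactuals. For adaptive algorithms, some further axiom is needed. If $\delta\ne0$, one can start from $E=\mathsf E$ and delete edges for as long as $y(\mathcal P(E))\ne y(\emptyset)$ can be maintained. The remaining edges are non-null and contain a path. Sending all of $\delta$ along that path obeys conservation and nullity at polynomial cost, but ignores how much each edge contributes.

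### 5.2 Edge counterfactuals are exponentially weaker

The sets used by Algorithm 1 are generally not of the form $\mathcal P(E)$. The next result, proved in Appendix C, shows that this is essential.

**Theorem 10.** *Consider $\mathsf G(3,\dots,3)$ with $2m+2$ layers. Suppose a rule of the form*

$$
\pi_e=\sum_{E\in\mathcal E}\alpha_e(E)\,y(\mathcal P(E)),
$$

*with fixed coefficients and a fixed family $\mathcal E$ of edge sets, obeys conservation and nullity on all models. Then $|\mathcal E|\ge\frac12(4/3)^m$.*

On this graph $d=2m+3$, and the bisection flow uses at most $6d^{\,1+\log_23}$ counterfactuals. No reweighting of the counterfactuals in RSV that keeps conservation and nullity can match this, even if it gives up symmetry.

## 6. Concluding remarks

In the black-box setting, exact effect propagation under conservation and marginality costs $n^{\Theta(\log n)}$ evaluations. The exponent rises by one each time the depth doubles. The bisection flow attains this exponent for arbitrary equations, including discrete ones.

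The lower bound has three limits. It does not address randomized approximation. It does not exclude faster algorithms that read the formula of the outcome equation. Finally, its constants are large, so it is an asymptotic statement.

Two questions remain open. One is the constant in the exponent of $Q(n,n+1)$. The other is to characterize $Q(\mathsf G)$ for sparse graphs, where the widths can greatly overstate the cost.

## Appendix A. Proofs of Theorem 4 and Proposition 6

Levels increase strictly along a path. Hence, if $P[\ell-1]\ne P[\ell]$, this pair is an edge of $P$. Each edge $(i,j)$ of $P$ arises in this way for exactly one $\ell$, namely $\lambda(j)$. We call an invocation of Algorithm 1 with $b=a+1$ a *leaf*.

**Proof of Theorem 4.** *(a)* We claim that a call changes the vector of net inflows by

$$
\big(y(B\cup S)-y(B)\big)(\mathbf 1_j-\mathbf 1_i).
$$

At a leaf with $S=\emptyset$ or $i=j$, this vector is zero and the flow is unchanged. At any other leaf, $(i,j)$ is an edge and the claim is step 1.

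At a non-leaf, let $\Delta_v$ be the amount passed to both calls for $v$. By induction, these calls together contribute

$$
\Delta_v(\mathbf 1_v-\mathbf 1_i)+\Delta_v(\mathbf 1_j-\mathbf 1_v)=\Delta_v(\mathbf 1_j-\mathbf 1_i).
$$

The sets $S_v$ partition $S$, so $\sum_v\Delta_v$ telescopes to $y(B\cup S)-y(B)$. This proves the claim. Applied to the initial call, it gives conservation.

When a leaf adds to $\pi_{ij}$, every path in $S$ contains $(i,j)$. Thus $\pi_{ij}$ is a fixed sum of $(i,j)$-contrasts, which gives the other three axioms.

*(b)* Every amount added is non-negative. A non-negative flow of value $\delta$ on a DAG carries at most $\delta$ on any edge.

*(c)* Unrolling (1) gives $y(T)=y(\emptyset)+\sum_{P\in T}a_P$. The amount at a leaf is therefore $\sum_{P\in S}a_P$. For each $\ell$, the sets $S$ of the leaves on $[\ell-1,\ell]$ partition $\mathcal P$. So each path contributes $a_P$ exactly once to each of its edges, and to no other edge.

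*(d)* The number of leaves on $[\ell-1,\ell]$ is the product of the widths $w_c$ over the splits leading to that interval. This is at most $\kappa(\boldsymbol w)$ for optimal splits, and at most $(\max_\ell w_\ell)^{\lceil\log_2d\rceil}$ for midpoints. There are $d$ unit intervals, and each leaf uses two counterfactuals.

It remains to evaluate $y_{\boldsymbol u}(T)$ for $T\in\{B,B\cup S\}$. Let $(c_1,v_1),\dots,(c_s,v_s)$ be the pairs on the stack, outermost first, with $s\le H$. A path lies in $S$ exactly when $P[c_t]=v_t$ for all $t$. Otherwise it lies in $B$ exactly when, at the first $t$ with $P[c_t]\ne v_t$, the node $P[c_t]$ precedes $v_t$.

Fix a node $j$ and cut a path through $j$ into a prefix ending at $j$ and a suffix $W$. The suffix determines $P[c]$ for $c\ge\lambda(j)$, and the prefix determines it for $c<\lambda(j)$. Define the *type* of $W$ to be its first mismatch $t$ among the levels it determines, together with whether $P[c_t]$ precedes or follows $v_t$. Suffixes without a mismatch form one more type. There are at most $2H+1$ types.

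The type determines which prefixes complete $W$ to a member of $T$. By (1), it therefore determines $x_j(T,W)$. The type of $(i,j)W$ is determined by $(i,j)$ and the type of $W$. So we can run (1) while storing one value per node and type. At the outcome there is only the empty suffix. □

**Proof of Proposition 6.** The arguments above allow a different order of $V_c$ in every call, and properties (a)–(c) survive averaging. The levels and splits do not depend on labels, so neither does the average.

The first split groups the paths by source. Edge $(0,v)$ thus receives the marginal contribution of source $v$, averaged over all orders of the sources. This is its Shapley value.

The two calls for $v$ depend only on $v$ and the set of nodes preceding it. There are at most $w2^{w-1}$ possibilities, and we run each once with its Shapley weight. At most $\lceil\log_2d\rceil+1$ splits lead to any leaf. The count follows as in Theorem 4(d). □

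## Appendix B. Proof of Theorem 7

Throughout, the graph is $\mathsf G(\boldsymbol w)$. Node $0$ forms layer $0$ and the outcome forms layer $d$, so $V_\ell$ is layer $\ell$. A *game* is any function $y:2^{\mathcal P}\to\mathbb R$.

### B.1 Every game comes from a model

**Lemma 11.** *There are fixed noise-free linear equations for the mediators with the following property. Every game $y$ is the counterfactual function of a smooth outcome equation bounded in absolute value by $\max_T|y(T)|$. The value of this equation at a point is a known multiple of one $y(T)$, where $T$ depends only on the point.*

**Proof.** Let every source change from $0$ to $1$. Let $m_\ell:=w_1\cdots w_{\ell-1}$ be the number of paths from $0$ to a given node of layer $\ell$. Give each mediator in layer $\ell+1$ the equation

$$
X=\sum_{a=1}^{w_\ell}2^{(a-1)m_\ell}X_{\ell,a},
$$

where $X_{\ell,a}$ is the $a$-th variable of layer $\ell$.

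By induction, for $j$ in layer $\ell\le d-1$, the value $x_j(T,W)$ is an integer in $[0,2^{m_\ell})$. Its binary digits record which prefixes complete $W$ to a member of $T$. Hence the integer vector $\xi(T)$ of inputs to the outcome determines $T$.

Take a smooth $\psi$ with values in $[0,1]$, with $\psi(0)=1$, and supported in the open ball of radius $1/2$. Set

$$
f_{n+1}(\boldsymbol x):=\sum_Ty(T)\,\psi(\boldsymbol x-\xi(T)).
$$

The summands have disjoint supports, which gives all the claims. □

We identify each game with this model and write $\pi(y)$ for its flow. An evaluation of the outcome equation amounts to a query of one value $y(T)$.

### B.2 From algorithms to linking families

A *coloring* $\chi$ gives each node the color $0$ or $1$, with $\chi(0)=0$ and $\chi(n+1)=1$. An edge is *cut* if its ends have different colors. Summing the net inflows of the nodes of color $1$ shows that a conservative rule satisfies

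$$
\sum_{(i,j)\in\mathsf E}\big(\chi(j)-\chi(i)\big)\,\pi_{ij}(y)=y(\mathcal P)-y(\emptyset).\tag{3}
$$

Let $\mathcal T$ be a family of path sets that contains $\emptyset$ and $\mathcal P$. A *$\chi$-chain* of length $s$ is a sequence $T_0,\dots,T_s$ in $\mathcal T$ in which each consecutive pair satisfies $T_{t-1}\sim_{e}T_t$ for some cut edge $e$. We call $\mathcal T$ *linking* if, for every coloring $\chi$, some $\chi$-chain joins $\emptyset$ to $\mathcal P$.

**Lemma 12.** *In each case of Theorem 7, there is a linking family with at most $q+2$ members.*

**Proof.** We take $\mathcal T$ to consist of $\emptyset$, $\mathcal P$ and the following queries.

- In case (i), use the queries made on the zero game.
- In case (ii), use the fixed queries.
- In case (iii), Fubini's theorem gives a random seed for which the output is exact on a positive-measure set of games with values in $[-1,1]$. Fix this seed. There are finitely many possible query sets, so one of them is used on a subset $\Omega$ of positive measure. Use that query set.

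Suppose that for some $\chi$ no chain joins $\emptyset$ to $\mathcal P$. Let $\mathcal K\subseteq\mathcal T$ consist of the sets joined to $\mathcal P$, and let $y$ be the indicator function of $\mathcal K$. Then $y(\mathcal P)-y(\emptyset)=1$.

For each cut edge $e$, set $y_e(T):=1$ if $T\sim_eT'$ for some $T'\in\mathcal K$, and $y_e(T):=0$ otherwise. Since $\sim_e$ is an equivalence relation, $e$ is null in $y_e$. By the definition of $\mathcal K$, the games $y$ and $y_e$ agree on $\mathcal T$. Thus $z_e:=y-y_e$ vanishes on $\mathcal T$, has values in $[-1,1]$, and has the same $e$-contrasts as $y$.

*Case (i).* The algorithm has the same output on $z_e$ as on the zero game. By marginality, for every cut edge,

$$
|\pi_e(y)-\pi_e(0)|=|\pi_e(z_e)-\pi_e(0)|<1/|\mathsf E|.
$$

Subtracting (3) for the zero game from (3) for $y$ gives $1<1$.

*Case (ii).* The algorithm has the same output on $y$ as on $y_e$, and $\pi_e(y_e)=0$. Hence $|\pi_e(y)|<1/|\mathsf E|$ for every cut edge, which contradicts (3).

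*Case (iii).* By continuity of translation in $L^1$, there are $\tau>0$ and $y_0\in\Omega$ such that $y_0+\tau z_e\in\Omega$ for every cut edge $e$. These games agree with $y_0$ on $\mathcal T$, so the algorithm gives them all the same output, and that output is exact. By marginality,

$$
\pi_e(y_0+\tau y)=\pi_e(y_0+\tau z_e)=\pi_e(y_0)
$$

for every cut edge. The total effects of $y_0+\tau y$ and $y_0$ differ by $\tau$, which contradicts (3). □

### B.3 Linking families are large

Theorem 7 follows from Lemma 12 and the next lemma.

**Lemma 13.** *A linking family $\mathcal T$ has at least $\frac14\kappa(\boldsymbol w')$ members.*

**Proof.** Let $N:=|\mathcal T|$ and $R:=\lceil\log_2N\rceil$. We have $d\le h$ and $\kappa(\boldsymbol w')\le|\mathcal P|\le2^h$. We may therefore assume $N\le2^h$, so that $R\le h$. Set $r:=3h^2$, so that $\rho=4h^2r$.

We will halve the length of the chains $R$ times while keeping many paths and many colorings. Along the way, layers change from *free* to *fixed*. A fixed layer $\ell$ has a frozen coloring of its nodes and a *target color* $\gamma_\ell$. Layers $0$ and $d$ are fixed from the start, with targets $0$ and $1$.

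**Choice of targets.** We keep two fixed layers $a<b$ with no fixed layer between them, initially $0$ and $d$. Fixed layers up to $a$ have target $0$, and fixed layers from $b$ on have target $1$. When a new layer $\ell$ is fixed, we proceed as follows.

- If $\ell<a$, set $\gamma_\ell:=0$. If $\ell>b$, set $\gamma_\ell:=1$.
- If $a<\ell<b$ and $\kappa_{\boldsymbol w'}(a,\ell)\ge\kappa_{\boldsymbol w'}(\ell,b)$, set $\gamma_\ell:=1$ and $b:=\ell$.
- Otherwise, set $\gamma_\ell:=0$ and $a:=\ell$.

By (2) and $w'_\ell\ge1$, this preserves the inequality

$$
\kappa_{\boldsymbol w'}(a,b)\prod_{\ell\text{ fixed},\ 0<\ell<d}w'_\ell\;\ge\;\kappa(\boldsymbol w').\tag{4}
$$

**Invariants.** Let $J$ be the set of free layers. We keep two sets $T,T'\in\mathcal T$, a non-empty set $A\subseteq\prod_{\ell\in J}V_\ell$, and a set $C$ of colorings that extend the frozen ones. Let $\beta$ be the fraction of all such extensions that lie in $C$.

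Write $A_{-\ell}$ for the projection of $A$ that deletes coordinate $\ell$. A *line* is a set of points that agree in all free coordinates but one, with that coordinate ranging over its layer. We call $A$ *thick* if every line meeting $A$ contains at least $r$ points of $A$. After $t$ rounds, the following will hold.

1. Every $\chi\in C$ has a $\chi$-chain of length at most $2^{R-t}$ from $T$ to $T'$.
2. Every $x\in A$ has a *witness*. This is a path in $T\triangle T'$ that agrees with $x$ on the free layers, and whose node in each fixed layer has the target color.
3. $A$ is thick.
4. $|A|\ge\rho\,|A_{-\ell}|$ for every $\ell\in J$.

**Start.** Fix the layers with $w_\ell<\rho$ one at a time, giving all their nodes the target color. Let $J_0$ be the set of layers left free. Take $A=\prod_{\ell\in J_0}V_\ell$, $\beta=1$, $T=\emptyset$ and $T'=\mathcal P$. (An empty product has one point.) A shortest chain has length less than $N\le2^R$, so all four invariants hold.

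Each round has three steps.

**Step 1: halve.** For each $\chi\in C$, choose a set $T''\in\mathcal T$ joined to both $T$ and $T'$ by $\chi$-chains of length at most $2^{R-t-1}$. Keep the colorings that share the most frequent choice of $T''$. This divides $\beta$ by at most $N\le2^h$.

Each witness lies in exactly one of $T\triangle T''$ and $T''\triangle T'$. Keep the larger of the two corresponding parts of $A$, and replace $(T,T')$ by the corresponding pair. This divides $|A|$ by at most $2$. By invariant 4, the new set satisfies $|A_{-\ell}|\le2|A|/\rho$ for all $\ell\in J$.

**Step 2: restore thickness.** While some line contains between $1$ and $r-1$ points of $A$, delete those points. Each line is emptied at most once. The number of points deleted is therefore at most

$$
r\sum_{\ell\in J}|A_{-\ell}|\le\frac{2rh}{\rho}|A|=\frac{|A|}{2h},
$$

where $A$ is the set at the start of this step.

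**Step 3: fix layers.** While some $\ell\in J$ has $|A|<\rho\,|A_{-\ell}|$, we fix layer $\ell$ as described next. Each such operation will divide $\beta$ by at most $2$. There are at most $h$ rounds and at most $d-1\le h-1$ such operations in total. So, inductively, $\beta\ge2^{-h^2-h+1}$ at all times.

Choose the target $\gamma_\ell$ as above. Call a coloring of layer $\ell$ *good* if every point of $A_{-\ell}$ has a preimage in $A$ whose layer-$\ell$ node has color $\gamma_\ell$. By thickness, each point has at least $r$ preimages. A uniformly random coloring of the layer thus fails to be good with probability at most

$$
|A_{-\ell}|\,2^{-r}\le2^{h-3h^2}\le2^{-h^2-h}\le\beta/2.
$$

Hence some good coloring of layer $\ell$ has at least a fraction $\beta/2$ of its extensions in $C$. Freeze it and restrict $C$ to those extensions.

Replace $A$ by $A_{-\ell}$. Each point inherits the witness of a preimage whose layer-$\ell$ node has the target color. This divides $|A|$ by less than $\rho$. The new set is thick, because the projection is injective on lines in the other directions.

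When Step 3 stops, all four invariants hold for $t+1$.

**Conclusion.** After $R$ rounds, take any $\chi\in C$. Witnesses exist, so $T\ne T'$. By invariant 1, $T\sim_eT'$ for an edge $e$ cut by $\chi$. Every witness therefore contains $e$.

Thickness implies that no free coordinate is constant on $A$, so both ends of $e$ lie in fixed layers. By invariant 2, they have their target colors. Thus two adjacent fixed layers have different targets, which forces $b=a+1$.

The layers fixed at the start have $w'_\ell=1$. Hence (4) gives

$$
\prod_{\ell\in J_0\setminus J}\frac{w_\ell}{\rho}\ge\kappa(\boldsymbol w').
$$

On the other hand, the bounds on the losses in Steps 1–3 give

$$
\prod_{\ell\in J}w_\ell\;\ge\;|A|\;\ge\;2^{-R}\Big(1-\frac1{2h}\Big)^R\rho^{-|J_0\setminus J|}\prod_{\ell\in J_0}w_\ell.
$$

Since $R\le h$, we have $(1-1/(2h))^R\ge1/2$. Combining the two displays yields $4N\ge2^{R+1}\ge\kappa(\boldsymbol w')$. □

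## Appendix C. Proof of Theorem 10

The proof is a random restriction argument. Label the nodes of each layer $0,1,2$. Call the $m$ gaps between layers $1,\dots,m+1$ the *left* gaps, and the $m$ gaps between layers $m+2,\dots,2m+2$ the *right* gaps. Choose a shift $s_t\in\mathbb Z_2$ for each left gap and $s_t\in\mathbb Z_3$ for each right gap. Let $F$ be the edge set consisting of:

- the edges from the super-source to nodes $0$ and $1$ of the first layer;
- in each left gap, the edges $a\to a+s_t$ for $a\in\mathbb Z_2$;
- between layers $m+1$ and $m+2$, the edges $0\to0$, $1\to1$ and $1\to2$;
- in each right gap, the edges $a\to a+s_t$ for $a\in\mathbb Z_3$;
- all three edges into the outcome.

Consider the game $y_F(T):=\mathbb I\{\mathcal P(F)\subseteq T\}$, which comes from a model by Lemma 11. Its total effect is $1$, and all edges outside $F$ are null. The rule therefore returns a unit flow supported on $F$.

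Let $\phi_{\ell,a}$ be the flow through node $a$ of layer $\ell$. Every edge of $F$ lies on a path within $F$, so $y_F(\mathcal P(E))=\mathbb I\{F\subseteq E\}$. Each $\phi_{\ell,a}$ is thus a fixed linear combination of these indicators, over $E\in\mathcal E$.

Let $\sigma$ and $\sigma'$ be the sums of the left and right shifts, and let $\omega$ be a primitive cube root of unity. Conservation gives

$$
\phi_{m+1,0}-\phi_{m+1,1}=(-1)^{\sigma}(\phi_{1,0}-\phi_{1,1}),\qquad
\sum_a\omega^{-a}\phi_{m+2,a}=\omega^{\sigma'}\sum_a\omega^{-a}\phi_{2m+2,a}.\tag{5}
$$

Suppose $|\mathcal E|<\frac12(4/3)^m$. We construct independent random shifts under which both right-hand sides in (5) have mean zero.

For a gap $t$ with shifts in $\mathbb Z_p$, put $\zeta=-1$ if $p=2$ and $\zeta=\omega$ if $p=3$. Let $D_t(E)\subseteq\mathbb Z_p$ be the set of shifts whose edges in this gap all lie in $E$. Say that a distribution $\mu_t$ on $\mathbb Z_p$ *kills* $E$ if

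$$
\sum_{s\in D_t(E)}\mu_t(s)\,\zeta^s=0.
$$

If $D_t(E)=\mathbb Z_p$, the uniform distribution kills $E$. Otherwise, a point mass outside $D_t(E)$ does.

Pick each $\mu_t$ independently and uniformly from the $p+1$ distributions consisting of the uniform one and the point masses. Each gap kills a given $E$ with probability at least $1/4$. Since $2|\mathcal E|(3/4)^m<1$, some choice kills every $E\in\mathcal E$ in at least one left gap and at least one right gap. Fix this choice, and draw the shifts independently from the $\mu_t$.

The expectations of $(-1)^\sigma\mathbb I\{F\subseteq E\}$ and $\omega^{\sigma'}\mathbb I\{F\subseteq E\}$ factor over the gaps. Both therefore vanish for every $E\in\mathcal E$. By (5), the two nodes used in layer $m+1$ have equal mean flows. The flows are real, so (5) also gives equal mean flows for the three nodes of layer $m+2$.

Each layer carries a total flow of $1$. Hence $\mathbb E[\phi_{m+1,0}]=1/2$ and $\mathbb E[\phi_{m+2,0}]=1/3$. But in $F$, the edge $0\to0$ between these layers is the only edge leaving the first node and the only edge entering the second. Conservation forces $\phi_{m+1,0}=\phi_{m+2,0}$, a contradiction. □

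## References

C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. In *IJCAI*, 2005.

A. Chattopadhyay, M. Koucký, B. Loff, and S. Mukhopadhyay. Simulation beats richness: New data-structure lower bounds. In *STOC*, 2018.

R. M. Daniel, B. L. De Stavola, S. N. Cousens, and S. Vansteelandt. Causal mediation analysis with multiple mediators. *Biometrics*, 71(1), 2015.

K. Dhamdhere, M. Sundararajan, and Q. Yan. How important is a neuron? In *ICLR*, 2019.

M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *SIAM Journal on Computing*, 47(6), 2018.

M. Grigni and M. Sipser. Monotone complexity. In *Boolean Function Complexity*. Cambridge University Press, 1992.

M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2), 1990.

J. Michiels, A. Ismail, M. De Vos, and A. Sifrim. Causal integrated gradients: Scalable feature attribution along causal paths. arXiv:2610.22126, 2026.

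J. Pearl. Direct and indirect effects. In *UAI*, 2001.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3), 1999.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *The Annals of Statistics*, 44(6), 2016.

R. Singal and G. Michailidis. Axiomatic effect propagation in structural causal models. *Journal of Machine Learning Research*, 25(52):1–71, 2024.

J. Wang, J. Wiens, and S. Lundberg. Shapley Flow: A graph-based approach to interpreting model predictions. In *AISTATS*, 2021.

R. T. Witter, Á. Parafita, T. Garriga, M. Muschalik, F. Fumagalli, A. Brando, and L. Rosenblatt. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.

S. Wright. The method of path coefficients. *The Annals of Mathematical Statistics*, 5(3), 1934.

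H. P. Young. Monotonic solutions of cooperative games. *International Journal of Game Theory*, 14(2), 1985.
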